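\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Cost of Not Knowing the Variance in a Fixed-Width Confidence Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Estimating a normal mean of unknown variance $\sigma^2$ to within $\pm d$, with guaranteed confidence $1-\alpha\geq0.9$, takes $z^2/\log(1+d^2/\sigma^2)$ observations on average, where $z=\Phi^{-1}(1-\alpha/2)$. I prove that no procedure uses fewer, in the worst case over the mean, and that an explicit rule uses at most ten more. I then evaluate the cost of not knowing the variance, which \citet{Simons68} proved to be finite: it is exactly $(1+z^2)/2$ for all small enough $\alpha$.
\end{abstract}

An elementary estimate comes first. It will control the Jacobian of a change of variable. Throughout, $I(x)=x-1-\log x$, so that
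\begin{equation}
\label{eq:I}
I(1+a)=a^2\int_0^1\frac{s\,ds}{1+as}\qquad(a>-1)~.
\end{equation}

\begin{lemma}
\label{lemma:level}
For $x\geq0$ and $\theta\in[0,1]$, let
\[
h(x)=|x-1|\sqrt{\frac{3x}{2x+1}},\qquad W(x)=x^3e^{-(3+\theta)(x-1)}~.
\]
Then, for every $w>0$,
\[
\int_{\{h\leq w\}}W(x)\,dx\leq2w+2w^3,\qquad \int_{\{h\leq w,\ x\leq1\}}W(x)\,dx\leq\frac95w~.
\]
\end{lemma}
\begin{proof}
For $x\geq1$ we have $W\leq1$ and $h(x)\geq x-1$, so this range contributes at most $w$. The range $x\leq1$ contributes at most $\int_0^1x^3e^{4(1-x)}dx=(3e^4-71)/128<3/4$. This proves both claims for $w\geq1/2$.

Let $w<1/2$. Since $h(1/6)^2=25/96>w^2$, the cubic $x(x-1)^2-w^2(2x+1)/3$ has three roots $0<x_0<1/6<1-r<1<1+s$, with $s\leq w$, and $\{h\leq w\}=[0,x_0]\cup[1-r,1+s]$. The sum of the roots and the value of the cubic at $1$ give $r-s=x_0$ and $rs(1-x_0)=w^2$. Hence
\begin{align*}
x_0&=\frac{w^2(2x_0+1)}{3(1-x_0)^2}\leq\frac23w^2,\\
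(r+s)^2&=x_0^2+\frac{4w^2}{1-x_0}\leq4w^2+\Big(\frac49+\frac{16}5\Big)w^4\leq(2w+w^3)^2~.
\end{align*}
The interval $[0,x_0]$ contributes at most $e^4x_0^4/4\leq w^3/10$. For $-1<a\leq1/2$, \eqref{eq:I} gives $I(1-\theta a)\leq I(1-a)\leq3I(1+a)$, so
\[
W(1+a)=e^{-\theta a-3I(1+a)}\leq e^{-\theta a-I(1-\theta a)}=1-\theta a~.
\]
Thus $[1-r,1+s]$ contributes at most
\[
(r+s)(1+x_0/2)\leq(2w+w^3)(1+w^2/3)\leq2w+\tfrac74w^3,
\]
and the first claim follows. For the second, $r=(r+s+x_0)/2\leq1.3w$, and therefore $r+r^2/2+w^3/10\leq1.75w$.
\end{proof}

Let $X_1,X_2,\ldots$ be i.i.d.\ $\mathcal N(\mu,\sigma^2)$, with sample means $\bar X_n$ and unbiased sample variances $S_n^2$. We rescale so that $d=1$ and write $v=\sigma^2$. A \emph{procedure} is an almost surely finite stopping time $N$ with an estimate $\hat\mu$ based on $X_1,\ldots,X_N$. Both may use independent randomization. It is \emph{valid} if $P_{\mu,v}[|\hat\mu-\mu|>1]\leq\alpha$ for all $\mu$ and all $v>0$. If $v$ were known, a sample of size $z^2v$, rounded up, would suffice. Put
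\[
A=\frac{z^2}2,\qquad L(v)=\frac1{\log(1+1/v)},\qquad L(0)=0~.
\]
Being the logarithmic mean of $v$ and $v+1$, the function $L$ is increasing and concave, and $\sqrt{v(v+1)}\leq L(v)\leq v+1/2$.

Let $\psi(x)=2(1-\Phi(\sqrt{2x}))$, so that $\psi(A)=\alpha$. We use the normal Mills ratio in the form
\[
R(x)=e^x\psi(x)=\frac1{\sqrt\pi}\int_0^\infty\frac{e^{-s}\,ds}{\sqrt{x+s}},\qquad Q(x)=\sqrt x\,R(x)~.
\]
The integral shows that $R$ is decreasing, that $(\log\psi)''=(\log R)''>0$, and that $Q$ is increasing, concave and bounded. Put $p=-AR'(A)/R(A)\in(0,1/2)$. \citet{Sampford53} proved that $(1-\Phi(z))/\Phi'(z)<4/(3z+\sqrt{z^2+8})$ for $z>0$, which is equivalent to $p>1/(1+\sqrt{1+8/z^2})$. Hence
\begin{equation}
\label{eq:eta}
\alpha\leq0.1\quad\Longrightarrow\quad A\geq\frac{27}{20}\quad\text{and}\quad \eta:=\frac{AQ'(A)}{Q(A)}=\frac12-p\in\Big[0,\frac16\Big]~.
\end{equation}

By Helmert's transformation, $(n-1)S_n^2=U_1^2+\dots+U_{n-1}^2$, where the $U_i$ are i.i.d.\ $\mathcal N(0,v)$ and $\bar X_n$ is independent of $U_1,\ldots,U_{n-1}$. So, if $N$ uses only the sample variances and independent randomization,
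\begin{equation}
\label{eq:error}
P[|\bar X_N-\mu|>1]=E\,\psi\Big(\frac N{2v}\Big)~.
\end{equation}
Set $G_0=0$ and $G_{(n-1)/2}=(n-1)S_n^2/(2v)$, and interpolate with independent normalized gamma bridges. Then $G$ is a standard gamma process, and $G_t$ has density $f_t(x)=x^{t-1}e^{-x}/\Gamma(t)$ on $x>0$. Put $V_t=vG_t/t$, so that $V_{(n-1)/2}=S_n^2$. The law of the bridges involves no unknown parameter. Hence the path of $V$ up to time $(n-1)/2$ can be generated from the first $n$ observations.

The next lemma adapts the idea of \citet{Orabona15}, who bounds the tail of Student's distribution by passing to the variable $\sqrt{\nu\log(1+x^2/\nu)}$ of \citet{Wallace59}. This makes the exponent Gaussian and leaves a Jacobian that is bounded by a polynomial. We stop when the same variable, evaluated at $x^2/\nu=1/V_t$ and $\nu=2(t-\gamma)$, reaches $z$. The factor $\alpha$ then comes out of the error integral exactly.

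\begin{lemma}
\label{lemma:change}
Let $\gamma:[0,\infty)\to(0,4]$ be continuous with $\gamma(0)=4$. Suppose that $\varphi=AL+\gamma$ is strictly increasing and that $t\varphi^{-1}(t)$ is convex on $[4,\infty)$. Let $\tau=\inf\{t>0:t\geq\varphi(V_t)\}$ and $Y=V_\tau/v$. Then $\tau=\varphi(V_\tau)<\infty$ almost surely, and the density of $Y$ at $y$ is at most
\begin{equation}
\label{eq:density}
\sqrt{\frac t{2\pi}}\,\frac{e^{-tI(y)}}y,\qquad\text{where } t=\varphi(vy)~.
\end{equation}
Moreover, with $T=Av$ and $u=y+1/v$, for every Borel set $\mathcal B\subset(0,\infty)$,
\begin{equation}
\label{eq:key}
E[\psi(\tau/v);\,Y\in\mathcal B]\leq\alpha\sqrt{\frac T{2\pi}}\int_{\mathcal B}\frac{Q(t/v)}{Q(A)}\Big(\frac yu\Big)^{\gamma(vy)}e^{-tI(u)}\,\frac{dy}y~.
\end{equation}
\end{lemma}
\begin{proof}
The function $b(t)=t\varphi^{-1}(t)/v$, extended by $0$ on $[0,4]$, is convex, and $\tau$ is the first $t>0$ with $G_t\leq b(t)$. We have $\tau>4$, and $\tau<\infty$ by the law of large numbers. Since $G$ is nondecreasing and right-continuous, $G_\tau=b(\tau)$.

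We now use the tangent method, which is classical for Brownian motion \citep{Lerche86}. By Kendall's identity \citep[Corollary VII.3]{Bertoin96}, for $\beta,x>0$ the first time at which $G_t\leq\beta t-x$ has the possibly defective density $(x/t)f_t(\beta t-x)$. Let $\beta t-x$ be the chord of $b$ through $t_1$ and $t_2$, where $4<t_1<t_2$. It lies below $b$ on $[0,t_1]$ and above $b$ on $[t_1,t_2]$. So, if $\tau\in(t_1,t_2]$, the chord is also first reached in $(t_1,t_2]$. Summing over finer and finer partitions shows that $\tau$ has density at most $(b'(t)-b(t)/t)f_t(b(t))$. With $y=b(t)/t$ we have $(b'(t)-b(t)/t)\,dt=t\,dy$, and $\Gamma(t)\geq\sqrt{2\pi/t}\,(t/e)^t$ gives \eqref{eq:density}.

The equation $t=\varphi(vy)$ says that $(y/u)^{t-\gamma(vy)}=e^{-A}$. Also, $I(y)+1/v=I(u)+\log(u/y)$. Therefore
\[
e^{-tI(y)}\psi(t/v)=e^{-tI(u)}\Big(\frac yu\Big)^tR(t/v)=\alpha\,e^{-tI(u)}\Big(\frac yu\Big)^{\gamma(vy)}\frac{R(t/v)}{R(A)},
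\]
and \eqref{eq:key} follows from \eqref{eq:density}.
\end{proof}

The two lemmas yield an explicit valid rule, which needs no randomization.

\begin{theorem}
\label{theo:rule}
Let $\alpha\leq0.1$ and
\[
N=\min\Big\{n\geq2:\ n\geq\frac{z^2}{\log(1+1/S_n^2)}+9\Big\}~.
\]
Then $(N,\bar X_N)$ is valid, and $E_{\mu,v}N\leq z^2L(v)+10$ for all $\mu$ and $v$.
\end{theorem}
\begin{proof}
For the sample size we use the reverse stopping argument of \citet{Simons68}. Let $N'$ be the last $n\geq2$ with $n<z^2L(S_n^2)+9$. The event $\{N'=n\}$ is determined by $S_n^2,S_{n+1}^2,\ldots$, and $E[S_2^2\mid S_n^2,S_{n+1}^2,\ldots]=S_n^2$. Hence $ES_{N'}^2=v$, and Jensen's inequality gives $EN\leq EN'+1\leq z^2L(v)+10$.

For validity, take $\gamma\equiv4$. Lemma~\ref{lemma:change} applies, because $\varphi^{-1}$ is increasing and convex. We have $N\geq2\tau+1$, so by \eqref{eq:error} it is enough to prove
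\begin{equation}
\label{eq:goal}
E\,\psi\Big(\frac{2\tau+1}{2v}\Big)\leq\alpha~.
\end{equation}
Put $\ell=1/v$. Since $R$ decreases, the left side is at most $e^{-\ell/2}E\psi(\tau/v)$. In \eqref{eq:key} we have $T\sqrt{uy}\leq t-4\leq Tu$. The concavity of $Q$ and \eqref{eq:eta} give
\[
\frac{Q(t/v)}{Q(A)}\leq e^{\eta(t/T-1)}\leq e^{\eta(u-1)+\ell/2}~.
\]
Next, $(y/u)^4e^{-4I(u)}=y^4e^{-4(u-1)}$, and Jensen's inequality in \eqref{eq:I} gives $2I(u)\geq3(u-1)^2/(2u+1)$. So the left side of \eqref{eq:goal} is at most $\alpha J$, where
\[
J=\sqrt{\frac T{2\pi}}\int_0^\infty y^3e^{-(4-\eta)(u-1)}e^{-Tg(y)^2/2}\,dy,\qquad g(y)=|u-1|\sqrt{\frac{3\sqrt{uy}}{2u+1}}~.
\]
We pass to the Gaussian variable $w=g(y)$. Let $M(w)$ be the integral of the weight $y^3e^{-(4-\eta)(u-1)}$ over $\{g\leq w\}$. By Fubini's theorem, $J=\sqrt{T/(2\pi)}\int_0^\infty M(w)Twe^{-Tw^2/2}dw$. Hence
\begin{equation}
\label{eq:layer}
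M(w)\leq2c_1w+2c_3w^3\ \text{ for all }w>0\quad\Longrightarrow\quad J\leq c_1+\frac{3c_3}T~.
\end{equation}

If $\ell<1$, put $k=1-\ell$ and $y=kx$, so that $u-1=k(x-1)$. We claim that
\begin{equation}
\label{eq:gh}
g(y)\geq k^{4/3}h(x)~.
\end{equation}
Indeed, $g(y)^2=k^{5/2}h(x)^2F(u)/F(x)$, where $F(s)=\sqrt s/(2s+1)$. The derivative $(\log F)'(s)=(1-2s)/(2s(2s+1))$ is negative for $s\geq1$ and at least $-1/6$ for $s\leq1$. If $x\geq1$, then $1\leq u\leq x$ and $F(u)\geq F(x)$. If $x<1$, then $x\leq u\leq\min(1,x+\ell)$ and $F(u)/F(x)\geq e^{-\ell/6}\geq k^{1/6}$. This proves \eqref{eq:gh}.

Suppose that $\ell\leq1/5$. Then $\theta=(4-\eta)k-3\in[0,1]$, and Lemma~\ref{lemma:level} with \eqref{eq:gh} gives
\[
M(w)\leq k^4\big(2k^{-4/3}w+2k^{-4}w^3\big)=2k^{8/3}w+2w^3~.
\]
By \eqref{eq:layer}, $J\leq(1-\ell)^{8/3}+20\ell/9$. This convex function of $\ell$ equals $1$ at $0$, and it is less than $1$ at $1/5$ because $(4/5)^8<(5/9)^3$. So $J\leq1$.

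Suppose instead that $\ell>1/5$. The range $u<1$ is empty if $\ell\geq1$. Otherwise, by \eqref{eq:gh} and Lemma~\ref{lemma:level} with $\theta=1$, it contributes at most $\frac95k^{8/3}w\leq w$ to $M(w)$. On the range $u\geq1$ the weight is at most $(y/u)^3$, which increases with $y$, and $g(y)\geq(u-1)(y/u)^{1/4}$. If this range meets $\{g\leq w\}$, let $y_1$ be the largest common point and $u_1=y_1+\ell$. The contribution of the range is at most $(u_1-1)(y_1/u_1)^3\leq g(y_1)\leq w$. Thus $M(w)\leq2w$, and again $J\leq1$.
\end{proof}

The term $z^2L(v)$ cannot be lowered at any single variance, even by a procedure designed for that variance.

\begin{theorem}
\label{theo:lower}
Let $\alpha\in(0,1)$. For a valid procedure put $\bar n(v)=\sup_\mu E_{\mu,v}N$. Then
\[
\bar n(v)\geq z^2L(v)\quad\text{for every }v>0,\qquad \liminf_{v\to\infty}\big(\bar n(v)-z^2v\big)\geq\frac{1+z^2}2~.
\]
\end{theorem}
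\begin{proof}
Fix $v$ with $\bar n=\bar n(v)<\infty$, and fix $\lambda>0$ and $\rho\in(0,1)$. Under $P$, let $\mu\sim\mathcal N(0,v/\lambda)$ and let the observations have variance $v$ given $\mu$. Define $P'$ in the same way with $v/\rho$ in place of $v$. The innovations $X_i-(X_1+\dots+X_{i-1})/(i-1+\lambda)$ are independent centered normal variables under both measures. Scale them to variables $\xi_i$ that have variance $1$ under $P$, and hence $1/\rho$ under $P'$. With $\Xi_n=\sum_{i\leq n}(\xi_i^2-1)/2$, the likelihood ratio of the first $n$ observations is $\exp((1-\rho)\Xi_n-nI(\rho)/2)$.

Under $P'$, the posterior law of $\mu$ at time $N$ is normal with variance $v/(\rho(N+\lambda))$. So every interval of length $2$ misses $\mu$ with posterior probability at least $\psi(\rho(N+\lambda)/(2v))$. Validity therefore implies, with expectations under $P$,
\begin{equation}
\label{eq:bayes}
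\alpha\geq E\Big[e^{(1-\rho)\Xi_N-NI(\rho)/2}\,\psi\Big(\frac{\rho(N+\lambda)}{2v}\Big)\Big]~.
\end{equation}
We have $EN\leq\bar n$, and $E\Xi_N=0$ by Wald's identity. Apply Jensen's inequality to the exponential and then to the convex decreasing function $\log\psi$. Letting $\lambda\to0$ and choosing $\rho=v/(v+1)$, we get
\[
-A+\log R(A)\geq-\frac{\bar n}2I(\rho)+\log\psi\Big(\frac{\rho\bar n}{2v}\Big)=-\frac{\bar n}{2L(v)}+\log R\Big(\frac{\bar n}{2v+2}\Big)~.
\]
Since $L(v)\leq v+1$ and $R$ decreases, this is impossible if $\bar n<2AL(v)$. The first claim follows.

For the second, put $C=z^2v$ and suppose that $\bar n\leq C+c_0$ along a sequence $v\to\infty$. Take $a=2A+1$, $\rho=1-a/C$ and $\lambda=1/C$. Define
\[
\Delta=\frac{\rho(N+\lambda)}C-1,\qquad H=A+p,\qquad B(x)=\log\frac{\psi(A(1+x))}\alpha+Hx~.
\]
The function $B$ is convex, with $B(0)=B'(0)=0$. From $\psi''(x)=-(1+1/(2x))\psi'(x)$ we get $B''(0)=Ha/2-H^2$, which is positive. Put
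\[
U=a\,\Xi_N/C,\qquad \Theta=U-NI(\rho)/2-H\Delta+B(\Delta)~.
\]
Then \eqref{eq:bayes} reads $Ee^\Theta\leq1$, so
\begin{equation}
\label{eq:fatou}
C\,E\big[e^\Theta-1-\Theta+B(\Delta)\big]\leq C\,E\big[B(\Delta)-\Theta\big]\leq\frac{a^2}4+H(c_0-a)+o(1)~.
\end{equation}
In particular $EB(\Delta)=O(1/C)$. Hence $\sqrt C\Delta$ is tight and $N/C\to1$ in probability. By Kolmogorov's inequality and the central limit theorem, $\sqrt CU$ converges in law to $\mathcal N(0,a^2/2)$. Taylor's formula gives
\begin{align*}
C\big(e^\Theta-1-\Theta+B(\Delta)\big)&=\frac C2\big((U-H\Delta)^2+B''(0)\Delta^2\big)+o_P(1)\\
&\geq\frac{CU^2}2\Big(1-\frac{2H}a\Big)+o_P(1),
\end{align*}
where we minimized over $\Delta$. The left side is nonnegative, so Fatou's lemma and \eqref{eq:fatou} yield $a^2/4-Ha/2\leq a^2/4+H(c_0-a)$. That is, $c_0\geq a/2=(1+z^2)/2$.
\end{proof}

Since $z^2L(v)=z^2v+z^2/2+o(1)$ as $v\to\infty$, the second bound asks for half an observation beyond $z^2L(v)$. A randomized rule attains it, with a remainder that is uniform in $\alpha$.

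\begin{theorem}
\label{theo:sharp}
There is an absolute constant $c$ such that, for every $\alpha\leq0.1$, some valid procedure satisfies
\[
E_{\mu,v}N\leq z^2L(v)+\frac12+\frac c{1+v}\qquad\text{for all $\mu$ and $v$.}
\]
\end{theorem}
\begin{proof}
Let $K$ be a sufficiently large absolute constant, and put
\[
\varepsilon(v)=\min\Big(\frac{15}4,\frac Kv\Big),\qquad\gamma=\frac14+\varepsilon,\qquad v_1=\frac{4K}{15}~.
\]
On $[0,v_1]$ we have $\gamma=4$, and $\varphi=AL+\gamma$ is concave. For $v>v_1$ we have $\varphi\leq2Av$, $\varphi'\geq A/2$ and $\varphi''\leq8/v^2$, because $L'=L^2/(v(v+1))\geq1$ and $L''\leq0$. So $\varphi\varphi''\leq2(\varphi')^2$ on both pieces. Hence $v+\varphi/\varphi'$ is nondecreasing on both, and it jumps upward at $v_1$. This is the derivative of $t\varphi^{-1}(t)$ at $t=\varphi(v)$, so Lemma~\ref{lemma:change} applies.

Let $N$ be the unbiased random rounding of $2\tau+2$ to a neighboring integer. Thus
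\[
N/2=\tau+1+\omega,\qquad|\omega|<1/2,
\]
and $\omega$ has mean zero given the path of $V$. Since $N>2\tau+1$, the variable $N$ is a randomized stopping time. We take $\hat\mu=\bar X_N$, so \eqref{eq:error} holds.

\emph{Small variances.} Let $v\leq2\sqrt K$, and let $\tau_4$ be the stopping time for $\gamma\equiv4$. We have $\tau\leq\tau_4$, so Theorem~\ref{theo:rule} gives $EN\leq z^2L(v)+11$. If $V_\tau\leq v_1$, then $\tau=\tau_4$ and
\[
\psi\Big(\frac N{2v}\Big)\leq e^{-(\omega+1/2)/v}\,\psi\Big(\frac{2\tau_4+1}{2v}\Big)~.
\]
By convexity, the first factor has conditional mean at most $(1+e^{-1/v})/2$. If $V_\tau>v_1$, then $\tau\geq Av_1$ and $\psi(N/(2v))\leq\psi(Av_1/v)\leq\alpha e^{1-v_1/v}$. By \eqref{eq:goal}, the error probability is at most
\[
\alpha\Big(\frac{1+e^{-1/(2\sqrt K)}}2+e^{1-2\sqrt K/15}\Big)\leq\alpha~.
\]

\emph{Sample size for large variances.} From now on $v\geq\sqrt K$, expectations are taken under the variance $v$, and $L,\gamma,\varepsilon$ are evaluated at $v$. Implied constants, and the positive constants denoted by $c'$, do not depend on $A$, $v$ or $K$. Put
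\[
T=Av,\qquad t_*=\varphi(v),\qquad T_1=AvL'=\frac{AL^2}{v+1},\qquad\delta=\frac1v+\frac\varepsilon{\sqrt T}~.
\]
Since $\varepsilon v\geq\sqrt K$ and $T\geq v$, we have $\delta\leq2\varepsilon K^{-1/4}$. The expansion of $L$ at infinity gives $L=v+1/2+O(1/v)$ and $L''=O(v^{-3})$. In particular, both $t_*$ and $T_1$ equal $T(1+O(1/v))$.

Let $D=V_\tau/v-1$, $\zeta=\sqrt TD$ and $\mathcal G=\{|D|\leq1/2\}$. For all $y>0$,
\begin{equation}
\label{eq:t}
4+Ty/2\leq\varphi(vy)\leq T(1+y)~.
\end{equation}
For the first inequality, use $\gamma(vy)=4$ if $vy\leq v_1$, and $Ty\geq8$ otherwise. By \eqref{eq:density}, the density of $Y$ is
\[
O\big(\sqrt{T(1+y)}\,y^3e^{-4y}e^{-TyI(y)/2}\big)~.
\]
Hence $\zeta$ has density $O(e^{-c'\zeta^2})$ on $\mathcal G$. Off $\mathcal G$ we have $I(Y)\geq c'$, so
\begin{equation}
\label{eq:off}
E[(1+Y)^6;\,\mathcal G^c]=O(T^{-7/2})~.
\end{equation}
Write $O_*(a)$ for a random variable that is bounded on $\mathcal G$ by $a$ times a fixed polynomial in $|\zeta|$. Its expectation over $\mathcal G$ is $O(a)$. Expanding $\tau=\varphi(v(1+D))$ on $\mathcal G$, we get
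\begin{equation}
\label{eq:tau}
\tau=t_*+T_1D+r,\qquad r=O\big(AD^2/v+\varepsilon|D|\big)=O\big(\delta(1+\zeta^2)\big)~.
\end{equation}

The processes $G_t-t$, $(G_t-t)^2-t$ and $(G_t-t)^3-3t(G_t-t)-2t$ are martingales. They can be stopped at $\tau$, because $\tau+G_\tau=\tau(1+Y)$ has all moments. Since $G_\tau-\tau=\tau D$,
\[
E[\tau D]=0,\qquad E[\tau^2D^2]=E\tau,\qquad E[\tau^3D^3]=3E[(\tau-t_*)\tau D]+2E\tau~.
\]
Put $m_j=E[D^j;\mathcal G]$. Insert \eqref{eq:tau} in these identities and in $E\tau$, and discard $\mathcal G^c$ by \eqref{eq:t} and \eqref{eq:off}. This gives
\begin{align*}
t_*m_1+T_1m_2&=O(\delta), & t_*^2m_2+2t_*T_1m_3&=E\tau+O(1),\\
t_*^3m_3&=O(T), & E\tau&=t_*+T_1m_1+O(\delta)~.
\end{align*}
We know that $m_2=O(1/T)$, so $m_1=O(1/T)$ and $E\tau=t_*+O(1)$. Substituting back,
\begin{equation}
\label{eq:moments}
m_3=O(T^{-2}),\qquad Tm_2=1+O(\delta),\qquad Tm_1=-1+O(\delta)~.
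\end{equation}
Therefore $E\tau=t_*-1+O(\delta)$ and
\[
EN=2E\tau+2=z^2L+\frac12+2\varepsilon+O(\delta)\leq z^2L+\frac12+\frac{3K}v~.
\]
With the bound for small variances, this proves the claim on $EN$.

\emph{Validity for large variances.} It remains to bound the error probability when the true variance is $v+1$, with $v\geq\sqrt K$. The event $\mathcal G$ is still $\{|V_\tau/v-1|\leq1/2\}$.

For $\mathcal G^c$, use \eqref{eq:key} and \eqref{eq:t} with $v+1$ in place of $v$. There $u=(V_\tau+1)/(v+1)$ satisfies $|u-1|\geq1/3$, and the ratio of the values of $Q$ is $O(1)$. The power of $y/u$ is $O((y/u)^4)$, since either its exponent is $4$ or $y/u\geq1/2$. So the contribution of $\mathcal G^c$ is
\[
O\Big(\alpha\sqrt T\int_0^\infty y^3e^{-c'Ty}dy\Big)=O(\alpha T^{-7/2})=O(\alpha\delta/v)~.
\]

For $\mathcal G$, change measure from the variance $v+1$ to the variance $v$. The likelihood ratio of the gamma processes at time $\tau$ is $\exp(-\tau/L+G_\tau/(v+1))$. Hence the contribution of $\mathcal G$ is
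\begin{equation}
\label{eq:tilt}
\alpha\,E\Big[e^Z\,\frac{R(A(1+\Delta))}{R(A)};\,\mathcal G\Big],
\end{equation}
where now
\[
Z=A-\frac\tau L+\frac{\tau D-1-\omega}{v+1},\qquad\Delta=\frac{\tau+1+\omega}{T+A}-1~.
\]
Insert \eqref{eq:tau}. The leading linear terms of $Z$ cancel, because $T_1/L=AL/(v+1)$, and we are left with
\begin{align*}
Z&=\frac{\zeta^2-1-\gamma-\omega+\gamma D}v+O_*(\delta/v),\\
\Delta&=\frac{T_1}{T+A}D-\frac1{2v}+\frac{\gamma+1+\omega}T+O_*(\delta/v)~.
\end{align*}
On $\mathcal G$ we also have $|Z|=O((1+\zeta^2)/v)$ and $|\Delta|\leq2/3$. By \eqref{eq:moments}, the expectations over $\mathcal G$ of $Z$, $\Delta$, $\Delta^2$, $\Delta^3$ and $Z\Delta$ are, respectively and up to $O(\delta/v)$,
\[
-\frac\gamma v,\qquad\frac\gamma T-\frac1{2v},\qquad\frac1T,\qquad0,\qquad0~.
\]
The integral for $R$ gives $x^jR^{(j)}(x)=O(R(x))$ for $j\leq4$, and $R(A/3)\leq\sqrt3R(A)$. So, uniformly in $A$, the random variable in \eqref{eq:tilt} equals
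\[
1+Z-p\Delta+\frac q2\Delta^2+q'\Delta^3-pZ\Delta+O_*(v^{-2})e^{|Z|},
\]
where $q=A^2R''(A)/R(A)$ and $q'=A^3R'''(A)/(6R(A))$ are bounded. Since $v$ is large, the factor $e^{|Z|}$ is absorbed by the Gaussian bound on the density of $\zeta$. From $R'(x)=R(x)-(\pi x)^{-1/2}$ we get $q=(A+p)/2-Ap$. Altogether, the error probability divided by $\alpha$ is
\[
1-\frac\gamma v-\frac{p\gamma}T+\frac p{2v}+\frac q{2T}+O\Big(\frac\delta v\Big)=1-\frac\varepsilon v\Big(1+\frac pA+O(K^{-1/4})\Big),
\]
which is less than $1$ for $K$ large enough.
\end{proof}

The corollary below concerns the cost of not knowing the variance, that is, the least excess over $z^2v$ that a valid procedure can guarantee:
\[
\kappa(\alpha)=\inf_{\text{valid procedures}}\ \sup_{\mu,v}\big(E_{\mu,v}N-z^2v\big)~.
\]
\citet{SteinWald47} proved that sequential sampling does not help when the variance is known. The two-stage procedure of \citet{Stein45} is valid, but its excess is unbounded. \citet{Simons68} proved that $\kappa(\alpha)<\infty$, by showing that the rule studied by \citet{ChowRobbins65} becomes valid after a fixed but unspecified number of extra observations.

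The number $(1+z^2)/2$ is known from the second-order theory of \citet{Anscombe53} and \citet{Woodroofe77,Woodroofe86}, and the second claim of Theorem~\ref{theo:lower} is a version of Woodroofe's asymptotic optimality bound. That theory fixes $\alpha$ and lets $v\to\infty$, so it does not give the supremum over $v$. In the other limit, $\alpha\to0$, \citet{Deep22} study fixed-width intervals to first order by change of measure. The rate $1/(2L(v))$ also appears in the sequential $t$-tests of \citet{WangRamdas23}. To my knowledge, $\kappa(\alpha)$ has not been evaluated before for any $\alpha$.

\begin{cor}
For every $\alpha\leq0.1$,
\[
\frac{1+z^2}2\leq\kappa(\alpha)\leq\frac{z^2}2+10~.
\]
Moreover, there is $\alpha_0>0$ such that, for every $\alpha\leq\alpha_0$, the infimum is attained and
\[
\kappa(\alpha)=\frac{1+z^2}2~.
\]
\end{cor}
\begin{proof}
The two inequalities follow from Theorems~\ref{theo:lower} and~\ref{theo:rule}, since $L(v)\leq v+1/2$. With $m=v+1/2$ we have
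\[
\frac1{L(v)}=2\operatorname{artanh}\frac1{2m}\geq\frac1m+\frac1{12m^3},
\]
and hence
\[
L(v)\leq m-\frac1{12m+1/m}\leq v+\frac12-\frac1{12(1+v)}~.
\]
So the procedure of Theorem~\ref{theo:sharp} satisfies, for all $\mu$ and $v$,
\[
E_{\mu,v}N-z^2v\leq\frac{1+z^2}2+\frac{c-z^2/12}{1+v}~.
\]
The last term is nonpositive as soon as $z^2\geq12c$.
\end{proof}

I have not computed $\alpha_0$. For $\alpha_0<\alpha\leq0.1$, only the two inequalities of the corollary are proved.

\end{document}
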